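# The Sample Complexity of s-Rectangular $L_p$ Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples per state-action pair are needed to learn an $\epsilon$-optimal policy in an s-rectangular $L_p$ robust Markov Decision Process (MDP). The result covers every finite $p$ and every radius up to $1/2$, with $\epsilon$ small when $p>1$. With horizon $H$, the worst case over all radii is $H^3\min\{H,A^{1/p}S^{1-1/p}\}/\epsilon^2$. These problems can therefore be harder than standard MDPs by a full factor of $H$, even with two states. The picture reverses when the uncertainty ball fits inside the simplex. There we prove a stability lemma for $L_p$ water filling and obtain a tight rate that scales as $\epsilon^{-2/\min\{p,2\}}$.

## 1 Introduction

A policy trained on a simulator may be deployed in an environment that differs from it. Robust MDPs guard against this by optimizing the worst return over a set of models around the nominal one [2, 3, 4]. Since the nominal model is usually known only through samples, it is natural to ask what this protection costs in data.

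Write $H=1/(1-\gamma)$. A standard MDP needs $\tilde\Theta(H^3/\epsilon^2)$ samples per state-action pair [5, 6]. For sa-rectangular $L_1$ balls of radius $\beta$, where each action has its own uncertainty budget, Shi et al. [7] proved the smaller rate $\tilde\Theta(H^2\min\{H,1/\beta\}/\epsilon^2)$. For s-rectangular $L_p$ balls, where the actions of a state share a budget, Clavier, Le Pennec and Geist [8] gave the bound $\tilde O(H^4/\epsilon^2)$, improving to $H^3$ for small radii. They asked whether the bounds of [7] extend to this setting.

We show that the upper bound of [7] does not extend, and we find the correct rate. Our starting point is the work of Kumar, Levy, Wang and Mannor [1] on planning with a known model. They showed that s-rectangular uncertainty acts as the penalty $\gamma\beta\kappa_q(v)\|\pi_s\|_q$, and that the optimal policy is obtained by water filling. This has two statistical consequences.

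First, randomizing lowers the penalty by a factor of up to $A^{1/p}$. An agent can therefore hold on to a good state for $A^{1/p}/\beta$ steps, while nature still spends its whole budget on the single action leading there. The value of that action is then a small difference between two large probabilities, which is expensive to estimate.

Second, water filling responds smoothly to errors in the Q-values. If the ball lies inside the simplex, the loss of the learned policy is of higher order in the estimation error.

**Related Work.** Yang, Zhang and Zhang [9] gave the first s-rectangular bounds, and Li, Wang and Si [10] treat divergence balls. Clavier et al. [11] report that $L_p$ robust MDPs can be cheaper to learn than standard ones under either kind of rectangularity. As we understand that work, its upper bounds have leading term at most $H^3/\epsilon^2$, and its s-rectangular lower bound is for $p=\infty$. Theorem 2 shows that such an upper bound cannot hold with constants independent of $S$ and $A$. We use no result of [8] or [11].

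A term of the form radius $\times$ span$^2$, like the one we find, appears in the sa-rectangular average-reward rates of Yang, Chen and Chi [12]. Letting nature cancel most of a nominal probability is a device from the lower bounds of [7]. Rates of order $1/\epsilon$ are known for MDPs with a fixed strongly convex regularizer [13]. Here the strength of the regularizer depends on the unknown value function, and the regularizer is not strongly convex for $p<2$. Our proofs also use the total variance argument of [5] and the absorbing state argument of [6]. The regularization view builds on [14], and $L_2$ water filling on [15].

## 2 Preliminary

### 2.1 Notations

There are $S\ge2$ states and $A\ge2$ actions. We take $1\le p<\infty$ and $1/p+1/q=1$. For a vector $v$, let
$$\operatorname{sp}(v)=\max v-\min v,\qquad \kappa(v)=\kappa_q(v)=\min_\omega\|v-\omega\mathbf 1\|_q.$$
Powers, products and inequalities of vectors are entrywise. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve absolute constants only. In particular, these do not depend on $p$.

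### 2.2 Robust Markov Decision Processes

Let $\gamma\in[1/2,1)$. The nominal reward is $r(s,a)\in[0,1]$, and the nominal kernel $P_0$ has rows $P_{sa}$. At each state, nature may add to $r(s,\cdot)$ a vector of $L_p$ norm at most $\alpha$. It may also choose any distributions $P(\cdot|s,a)$ satisfying
$$\sum_a\|P(\cdot|s,a)-P_{sa}\|_p^p\le\beta^p.$$
We write $\mathcal U$ for this set of kernels, and $P^\pi$ for the state transition matrix of a stationary randomized policy $\pi$.

The robust Bellman operators $\mathcal T^\pi$ and $\mathcal T^*=\max_\pi\mathcal T^\pi$ are monotone $\gamma$-contractions. Their fixed points are the robust values $v^\pi$ and $v^*$, and a policy $\pi^*$ that is greedy for $v^*$ is optimal [4].

We call $P_0$ **interior** if every perturbation with zero row sums that satisfies the norm bound leaves $P_0$ nonnegative. This is the setting of [1], from which we take three facts.

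1. $\kappa(v)=\max_{u\in\mathbb B}\langle u,v\rangle$, where $\mathbb B=\{u:\langle u,\mathbf 1\rangle=0,\ \|u\|_p\le1\}$.
2. For interior $P_0$,
$$(\mathcal T^\pi v)(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma P_{sa}v\big]-\big(\alpha+\gamma\beta\kappa(v)\big)\|\pi_s\|_q.\tag{1}$$
3. (Water filling) Let $W(Q,\sigma)=\max_{\pi\in\Delta_A}\langle\pi,Q\rangle-\sigma\|\pi\|_q$. For $p>1$ and $\sigma>0$, we have $\|(Q-W)_+\|_p=\sigma$, and the maximizer is proportional to $(Q-W)_+^{p-1}$.

### 2.3 Learning from samples

As in [7, 8], the learner knows everything except $P_0$ and receives $N$ independent samples from each row. The empirical kernel is $\hat P$. The **minimax loss** of a class of instances is the infimum of those $\epsilon$ for which some learner achieves $\|v^*-v^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $3/4$ on every instance. For $\delta\in(0,1/4]$, let $L=\log(SAHN/\delta)$.

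## 3 Method

### 3.1 Arbitrary nominal kernels

In this subsection $\alpha=0$. Define
$$D=\frac1{1-\gamma+\min\{1,\beta A^{-1/p}\}},\qquad m=\min\{1,\beta S^{1/q}\}.$$
Up to constants, $D$ is the largest possible span of $v^*$, and $m$ is the largest mass nature can move in one row. Let $\Gamma=0$ if $p=1$, and $\Gamma=pS$ otherwise.

**Theorem 1 (Upper bound).** Let $\beta\ge0$, and let $\hat\pi$ be optimal for the robust MDP centered at $\hat P$. With probability at least $1-\delta$,
$$\|v^*-v^{\hat\pi}\|_\infty\lesssim H\sqrt{\frac{(D+mD^2)L}{N}}+\frac{HD(L+\Gamma)}N.$$

*Proof.* See Appendix D.1. We show that nature's gain in one row is a self-bounding function of the samples, control its bias, and sum the errors along trajectories. ∎

**Theorem 2 (Lower bound).** If $\beta\le1/2$ and $D\ge8$, then for every $N$ the minimax loss is at least
$$cH\min\Big\{1,\sqrt{(D+mD^2)/N}\Big\}.$$

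*Proof.* See Appendix D.2, which implements the construction described in the introduction. ∎

**Remark 1.** Both proofs apply to sa-rectangular balls once $A^{1/p}$ is replaced by $1$. For $p=1$ this recovers the rate of [7]. For $p>1$ and $S^{1/q}\ge H$, it shows that even sa-rectangular balls can require $H^4/\epsilon^2$ samples.

### 3.2 Interior nominal kernels

In this subsection $p>1$, $\alpha\le1/8$ and $\alpha+\beta>0$. Define
$$B=\frac1{1-\gamma+S\beta},\qquad \xi=\sqrt{\frac BN},\qquad \xi_0=\frac{\alpha+\beta B}{p\,B^qA^{q-1}},\qquad \nu=\min\{p-1,1\},$$
and assume $B\ge8$.

The learner applies the closed form (1) to $\hat P$, although $\hat P$ need not be interior. For $\sigma\ge0$, let $\hat v_\sigma$ be the unique solution of
$$v(s)=W\big(r(s,\cdot)+\gamma\hat P_{s\cdot}v,\ \sigma\big).$$
The minimum of $\|\pi_s\|_q$ is $A^{-1/p}$, so $0\le\hat v_\sigma+\sigma A^{-1/p}H\le H$. Hence the continuous map $\sigma\mapsto\alpha+\gamma\beta\kappa(\hat v_\sigma)$ sends $[0,2H]$ into itself. The learner takes any fixed point $\hat\sigma$, sets $\hat v=\hat v_{\hat\sigma}$, and returns the corresponding water filling policy $\hat\pi$.

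**Theorem 3 (Upper bound).** If $P_0$ is interior and $N\ge CBL$, then with probability at least $1-\delta$,
$$\|v^*-v^{\hat\pi}\|_\infty\lesssim L\,H\xi\min\{1,(\xi/\xi_0)^\nu\}.$$

*Proof.* See Appendix E.1. The sampling error acts as a perturbation of the reward, and Lemma 1 below bounds its effect on the policy. ∎

**Theorem 4 (Lower bound).** If $S\ge40$ and $N\ge B$, the minimax loss over interior instances is at least $cH\xi\min\{1,(\xi/\xi_0)^\nu\}$.

*Proof.* See Appendix E.2. For $p\le2$ the hard actions sit at the water level. For $p>2$ they sit slightly above it. ∎

## 4 Optimal Policies

The improved rate in Theorem 3 comes from the following property of water filling.

**Lemma 1 (Stability).** Let $p>1$, $\sigma>0$ and $\sigma'\ge0$. Let $\pi$ attain $W(Q,\sigma)$, and let
$$\ell=W(Q',\sigma')-\langle\pi,Q'\rangle+\sigma'\|\pi\|_q$$
be its loss for $(Q',\sigma')$. Suppose that, for some $k\in\mathbb R$ and all $a$,
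$$|Q_a-Q'_a-k|+|\sigma-\sigma'|\le y_a\le Y.$$
If $p\le2$, then $\ell\le8AY^p/\sigma^{p-1}$. If $p>2$, then
$$\ell\lesssim\frac p\sigma\big(\langle\pi,y^2\rangle+Y\ell\big)^{2-q}(AY^2)^{q-1}+AY\Big(\frac{2pY}\sigma\Big)^{p-1}.$$

*Proof.* See Appendix C. ∎

To see the exponents, note that an action wrongly lifted above the water level by $Y$ receives probability of order $Y^{p-1}$, and so costs $Y^p$. Misweighting an action that is already above the level costs $Y^2$.

## 5 Sample complexity

We now express Theorems 1–4 as the number of samples per pair needed for accuracy $\epsilon$.

**Corollary 1.** Let $\alpha=0$. Let $\epsilon\le cH$ if $p=1$, and $\epsilon\le cH/(pS)$ otherwise. For $\beta\le1/2$ and $D\ge8$, the sample complexity is
$$\tilde\Theta\big(H^2(D+mD^2)/\epsilon^2\big).$$
For $H\ge16$, its supremum over all $\beta\ge0$ is
$$\tilde\Theta\big(H^3\min\{H,A^{1/p}S^{1/q}\}/\epsilon^2\big).$$

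*Proof.* In the stated range of $\epsilon$, the samples required by the second term of Theorem 1 are dominated by those required by the first. For every $\beta$ we have $D+mD^2\lesssim H\min\{H,A^{1/p}S^{1/q}\}$. The radius $\beta=\min\{1/2,A^{1/p}/H\}$ has $D\ge H/2$ and attains this bound up to a constant. ∎

**Table 1.** Samples per pair for $p=1$, multiplied by $\epsilon^2$, up to logarithms ($\beta\le1/16$, $H\ge16$).

| Radius | sa-rectangular [7] | s-rectangular, upper bound of [8] | s-rectangular, tight |
|---|---|---|---|
| $\beta\lesssim1/H$ | $H^3$ | $H^3$ | $H^3$ |
| $1/H\le\beta\le A/H$ | $H^2/\beta$ | $H^4$ | $\beta H^4$ |
| $\beta\ge A/H$ | $H^2/\beta$ | $H^4$ | $A^2H^2/\beta$ |

The s-rectangular complexity thus first rises with the radius and then falls.

**Corollary 2.** Under the assumptions of Section 3.2, with $S\ge40$ and $\epsilon\le cH$, the sample complexity over interior instances is
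$$\tilde\Theta\Big(\frac{H^2B}{\epsilon^2}\min\Big\{1,\Big(\frac\epsilon{H\xi_0}\Big)^{2\nu/(1+\nu)}\Big\}\Big).$$

This follows by solving $\epsilon=H\xi\min\{1,(\xi/\xi_0)^\nu\}$ for $N$. As $\epsilon\to0$, it scales as $\epsilon^{-2/p}$ for $p\le2$ and as $1/\epsilon$ for $p\ge2$.

## 6 Conclusion and future work

Sharing an uncertainty budget among actions can raise the horizon dependence from $H^3$ to $H^4$. For interior kernels it instead improves the dependence on the accuracy.

Several cases are not settled here. We do not match Theorem 1 at individual radii above $1/2$, and we do not decide whether its lower-order term $\Gamma$ is necessary. We also leave open $p=\infty$ and learners that allocate their samples adaptively.

## How to read the appendix

1. Appendix A collects tools used in both settings.
2. Appendix B bounds the sampling error in one row.
3. Appendix C proves Lemma 1.
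4. Appendix D proves Theorems 1 and 2, using A and B.
5. Appendix E proves Theorems 3 and 4, using A and C.

## A Helper results

Put $\theta=\sqrt{L/N}$. Let $\operatorname{Var}_{sa}w$ and $(V^\pi w)(s)$ be the variances of $w$ under $P_{sa}$ and $P_0^\pi(\cdot|s)$. Then
$$(V^\pi w)(s)=\sum_a\pi(a|s)\Big[\operatorname{Var}_{sa}w+\big(P_{sa}w-(P_0^\pi w)(s)\big)^2\Big].\tag{2}$$
Fix an integer $1\le n\le9H$. For a stochastic matrix $K$ and a vector $f\ge0$, define
$$\langle f\rangle_K=\Big\|\frac1n\sum_{j<n}K^jf\Big\|_\infty.$$
This average is monotone and sublinear. By Jensen's inequality, $\langle f^t\rangle_K\le\langle f\rangle_K^t$ for $0<t\le1$.

**Lemma 2.** Let $f\ge0$.

(a) If $e\le f+\gamma Ke$, then $\max e\le10H\langle f\rangle_K$.

(b) Suppose each row of $K$ is within $L_1$ distance $\mu$ of the same row of $P_0^\pi$. If $\operatorname{sp}(w)\le d$ and $P_0^\pi w-w\le f$, then
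$$\langle V^\pi w\rangle_K\le2d\langle f\rangle_K+(\mu+1/n)d^2.$$

*Proof.* (a) Iterating $n$ times gives $\max e\le n\langle f\rangle_K+\gamma^n\max e$. Also $1-\gamma^n\ge1-\exp(-n/H)\ge n/(10H)$.

(b) Let $h=\max w-w\in[0,d]$ and $P=P_0^\pi$. Since $h-Ph\le f$,
$$V^\pi w=Ph^2-(Ph)^2\le Ph^2-h^2+2df\le Kh^2-h^2+\mu d^2+2df.$$
The term $Kh^2-h^2$ telescopes in the average. ∎

**Lemma 3 (Decoupling, after [6]).** Let $\hat v$ be the empirical optimal value in Section 3.1 or 3.2. For each state $s$ there is a list of $O(H^5N^2)$ vectors, independent of the samples drawn at $s$, one of which is within $1/N$ of $\hat v$ in sup norm.

*Proof.* In the empirical Bellman operator, replace coordinate $s$ by a constant $u\in[-3H^2,3H^2]$. In Section 3.2, also fix $\sigma\in[0,2H]$. The resulting $\gamma$-contraction does not use the samples at $s$. Its fixed point is $H$-Lipschitz in $(u,\sigma)$ for the sup norm, and it equals $\hat v$ at $u=\hat v(s)$, $\sigma=\hat\sigma$. Take a grid of mesh $1/(HN)$. ∎

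**Lemma 4 (Two-point method).** Suppose two instances differ in one row only, and the $\chi^2$ divergence between these rows is at most $1/(4N)$. If no policy has loss below $\epsilon$ in both, the minimax loss is at least $\epsilon$.

*Proof.* By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the two laws of the data have total variation distance below $1/2$. Two disjoint events therefore cannot have probability $3/4$ under the respective laws. ∎

## B Kernel noise in one row

For a distribution $M$ on the states, let
$$\psi_b(M,w)=\min\{\langle P,w\rangle:P\in\Delta_S,\ \|P-M\|_p\le b\}.$$

**Lemma 5.** Fix $b\le\beta$, $t\ge1$ and $w$ with $\operatorname{sp}(w)=d$. Let $\hat M$ be the empirical distribution of samples $s_1,\dots,s_N$ from $M$. With probability at least $1-4\exp(-t)$,
$$|\psi_b(\hat M,w)-\psi_b(M,w)|\lesssim\sqrt{\frac{(\operatorname{Var}_Mw+md^2)t}N}+\frac{d(t+\Gamma)}N.$$

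*Proof.* The case $d=0$ is trivial, so normalize to $d=1$ and $w\in[0,1]^S$. For a nonnegative vector $M'$ of mass at most one, define
$$G(M')=\max\big\{\langle u-u',w\rangle:\ 0\le u\le M',\ u'\ge0,\ \|u\|_1=\|u'\|_1,\ \|u\|_p^p+\|u'\|_p^p\le b^p\big\}.$$
Here $u$ is the mass removed and $u'$ is the mass added. The function $G$ is concave and nondecreasing. Every feasible $u$ has $\|u\|_1\le m$, so $0\le G\le m$. For distributions, $\psi_b(M',w)=\langle M',w\rangle-G(M')$. Bernstein's inequality handles the linear term, so it remains to study $G$.

Given a feasible pair with $u\ne0$, put $\bar w=\langle u',w\rangle/\|u'\|_1$. Pairing a vector $x'$ with a scaled-down copy of $u'$ shows that, for any $M'$,
$$G(M')\ge\langle x',w-\bar w\rangle\quad\text{if }0\le x'\le M',\ \|x'\|_p\le\|u\|_p,\ \|x'\|_1\le\|u\|_1.\tag{3}$$

*Fluctuation.* Let $X=NG(\hat M)$ and $X_i=NG(\hat M-\mathbf 1_{s_i}/N)$. Note that $X_i$ does not depend on sample $i$. Take $(u,u')$ optimal for $\hat M$. If $u=0$, then $X=X_i=0$. Otherwise apply (3) to the vector obtained from $u$ by lowering coordinate $s_i$ by $u(s_i)/(N\hat M(s_i))$. This gives
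$$0\le X-X_i\le\frac{u(s_i)}{\hat M(s_i)}\big(w(s_i)-\bar w\big)\le1,\qquad\sum_i(X-X_i)\le X.$$
So $X$ is self-bounding. Such variables satisfy $\Pr(|X-\mathbb EX|\ge y)\le2\exp\big(-y^2/(2\mathbb EX+2y/3)\big)$ [16, Theorem 6.12]. Hence, with probability at least $1-2\exp(-t)$,
$$|G(\hat M)-\mathbb EG(\hat M)|\lesssim\sqrt{mt/N}+t/N.$$

*Bias.* Concavity gives $\mathbb EG(\hat M)\le G(M)$. For the other direction, take $(u,u')$ optimal for $M$. We may assume $u\neq0$, and we work on its support. Let $x=u\hat M/M\le\hat M$. Then $\mathbb Ex=u$, and
$$\operatorname{Var}\langle h,x\rangle\le\langle h^2,u\rangle/N\quad\text{for every }h.\tag{4}$$
By (3), the bias is at most $\mathbb E\|x-x'\|_1$ for any $0\le x'\le x$ meeting the two norm constraints. Scaling down enforces the $L_1$ constraint, at expected cost at most $\mathbb E(\|x\|_1-\|u\|_1)_+\le\sqrt{m/N}$. This settles $p=1$.

For $p>1$, it suffices to find $y'\ge0$ with
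$$\|y'\|_p\le\|u\|_p,\qquad\mathbb E\|(x-y')_+\|_1\lesssim\sqrt{m/N}+pS/N,$$
since we can then scale down $\min\{x,y'\}$. We construct $y'$ in three steps.

First, remove the linear change in the norm. Set
$$y=x-\eta u^p,\qquad\eta=\frac{\langle u^{p-1},x-u\rangle}{\sum_j u_j^{2p-1}},$$
so that $\langle u^{p-1},y-u\rangle=0$. By (4), $\mathbb E\eta^2\le1/(N\sum_j u_j^{2p-1})$. Hence $\mathbb E(y_j-u_j)^2\le4u_j/N$. By Cauchy–Schwarz, $\mathbb E\|x-y\|_1\le\sqrt{m/N}$.

Second, let $\bar y$ be $y$ clipped to $[0,(1+1/p)u]$. Since $(y-\bar y)_+\le p(y-u)^2/(4u)$, this step costs at most $pS/N$ in expectation.

Third, use the fact that for all real $z$,
$$\min\{(1+z)_+,1+1/p\}^p\le1+pz+2p^2z^2.$$
On $[-1,1/p]$ this follows from $(1+z)^{p-1}\le1+(p-1)z$ if $p\le2$, and from Taylor's theorem if $p>2$. Outside this interval, the right side is positive, and it is at least $4$ for $z\ge1/p$. Taking $z=y_j/u_j-1$ and summing with weights $u_j^p$ gives
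$$\|\bar y\|_p^p\le(1+p\rho)\|u\|_p^p,\qquad\rho=\frac{2p\sum_j u_j^{p-2}(y_j-u_j)^2}{\sum_j u_j^p}.$$
So $y'=\bar y/(1+\rho)$ meets the $L_p$ constraint. By Chebyshev's sum inequality, the expected cost of this step is at most
$$2\|u\|_1\,\mathbb E\rho\le\frac{16p}N\cdot\frac{\sum_j u_j\sum_j u_j^{p-1}}{\sum_j u_j^p}\le\frac{16pS}N.\qquad∎$$

## C Stability of $L_p$ water filling

*Proof of Lemma 1.* Let $W=W(Q,\sigma)$ and $g=(Q-W)_+/\sigma$. Water filling gives
$$\|g\|_p=1,\qquad g^{p-1}=\pi/\|\pi\|_q,\qquad Q\le W+\sigma g.$$
Let $\pi'$ attain $W(Q',\sigma')$, and put $x_a=\operatorname{sign}(\pi'_a-\pi_a)y_a$. Since $|\|\pi'\|_q-\|\pi\|_q|\le\|\pi'-\pi\|_1$,
$$\begin{aligned}\ell&\le\langle\pi',Q\rangle-\sigma\|\pi'\|_q-W+\langle\pi'-\pi,x\rangle\\&\le\sigma\big(\langle\pi',g\rangle-\|\pi'\|_q\big)+\langle\pi'-\pi,x\rangle.\end{aligned}\tag{5}$$
By Hölder's inequality the bracket is nonpositive, so $0\le\ell\le\max x-\langle\pi,x\rangle$. The vector $b=x-\langle\pi,x\rangle-\ell$ therefore satisfies
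$$|b|\le2Y,\qquad\langle g^{p-1},b\rangle=-\ell/\|\pi\|_q,\qquad\langle\pi,b^2\rangle\le\langle\pi,y^2\rangle+2Y\ell.$$
Moreover, (5) says that $\sigma\|\pi'\|_q\le\langle\pi',\sigma g+b\rangle$. Hölder's inequality then gives
$$\sum_a|g_a+b_a/\sigma|^p\ge1.\tag{6}$$

For $p\le2$, the derivative of $|\cdot|^p$ is $(p-1)$-Hölder with constant $2p$. Hence $|g_a+h|^p\le g_a^p+pg_a^{p-1}h+2|h|^p$. Substituting in (6) and using $\|\pi\|_q\le1$ gives $\ell\le8AY^p/\sigma^{p-1}$.

For $p>2$, we have $g_a+|h|\le(1+1/p)\max\{g_a,p|h|\}$. Taylor's theorem then gives
$$|g_a+h|^p\le g_a^p+pg_a^{p-1}h+2p^2h^2\big(g_a^{p-2}+(p|h|)^{p-2}\big).$$
Also $\|\pi\|_q\,g^{p-2}=\|\pi\|_q^{q-1}\pi^{2-q}\le\pi^{2-q}$. So (6) yields
$$\ell\le\frac{2p}\sigma\sum_a\pi_a^{2-q}b_a^2+2\sum_a|b_a|\Big(\frac{p|b_a|}\sigma\Big)^{p-1}.$$
By Hölder's inequality, the first sum is at most $\langle\pi,b^2\rangle^{2-q}(\sum_ab_a^2)^{q-1}$. The bounds on $b$ finish the proof. ∎

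## D Arbitrary nominal kernels

### D.1 Proof of Theorem 1

We may assume $\theta\le1$, since the loss is at most $H$. Let $\hat{\mathcal T}^\pi$ be the empirical robust operators and $\hat v\in[0,H]^S$ their optimal value.

*Span.* Nature can mix every row with a point mass at a minimizer of $\hat v$, giving that point weight $\lambda=\frac12\min\{1,\beta A^{-1/p}\}$. Hence
$$\max\hat v\le1+\gamma(1-\lambda)\max\hat v+\gamma\lambda\min\hat v.$$
As $\min\hat v\ge0$, this gives $\operatorname{sp}(\hat v)\le1/(1-\gamma+\gamma\lambda)\le4D$.

*Concentration.* The function $\psi_b(M,w)$ is $1$-Lipschitz in $w$. In $b$, it is convex, nonincreasing, and constant for $b\ge2$. Since $\psi_0-\psi_b\le bS\operatorname{sp}(w)$, it is $S\operatorname{sp}(w)$-Lipschitz in $b$.

Apply Lemma 5 with $t=CL$ to every pair $(s,a)$, every vector in the list of Lemma 3, and a grid of radii in $[0,\min\{\beta,2\}]$ of mesh $1/(SHN)$. With probability at least $1-\delta$, its conclusion then holds for $w=\hat v$, all pairs and all $b\le\beta$, with $d$ replaced by $CD$. Now
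$$(\mathcal T^\pi v)(s)=\langle\pi_s,r(s,\cdot)\rangle+\gamma\min_{b\ge0,\ \|b\|_p\le\beta}\sum_a\pi(a|s)\psi_{b_a}(P_{sa},v),$$
and the same formula holds for $\hat{\mathcal T}^\pi$ with $\hat P$. By (2) and Jensen's inequality, for all $\pi$,
$$|\hat{\mathcal T}^\pi\hat v-\mathcal T^\pi\hat v|\le\zeta_\pi:=C\theta\sqrt{V^\pi\hat v+mD^2}+CD(L+\Gamma)/N.$$

*Total variance.* Take $n=\lceil D\rceil$, and let $Z$ be the supremum of $\langle\zeta_\pi\rangle_{P^\pi}$ over all $\pi$ and $P\in\mathcal U$. It is finite. Rows of kernels in $\mathcal U$ are within $L_1$ distance $2m$ of the nominal rows. Therefore
$$\hat v\ge\hat{\mathcal T}^\pi\hat v\ge\gamma P_0^\pi\hat v-4mD-\zeta_\pi,$$
and so $P_0^\pi\hat v-\hat v\le1+4mD+\zeta_\pi$. Lemma 2(b) gives $\langle V^\pi\hat v\rangle_{P^\pi}\lesssim D+mD^2+DZ$. Hence
$$Z\lesssim\theta\sqrt{D+mD^2}+\theta\sqrt{DZ}+D(L+\Gamma)/N.$$
By the AM–GM inequality and $\theta^2D=DL/N$, the middle term can be dropped at the cost of a constant factor.

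*Conclusion.* Let $P,\tilde P\in\mathcal U$ attain the minima in $\mathcal T^{\pi^*}\hat v$ and $\mathcal T^{\hat\pi}v^{\hat\pi}$. Then
$$v^*-\hat v\le\zeta_{\pi^*}+\gamma P^{\pi^*}(v^*-\hat v),\qquad\hat v-v^{\hat\pi}\le\zeta_{\hat\pi}+\gamma\tilde P^{\hat\pi}(\hat v-v^{\hat\pi}).$$
By Lemma 2(a), $0\le v^*-v^{\hat\pi}\le20HZ$. ∎

### D.2 Proof of Theorem 2

*Parameters.* Let $k$ be the largest integer in $[1,S/2]$ with $t:=2^{-1/p}\beta k^{1/q}\le1/2$. Either $k=\lfloor S/2\rfloor$ or $t>1/4$, so $t\ge m/6$. For $\Delta\in(0,1/4]$, put
$$\lambda=\frac{\beta A^{-1/p}}{(1+k^{1-p})^{1/p}},\qquad d=\frac1{2(1-\gamma+\gamma\lambda)},\qquad\rho_\pm=\frac{1/2\pm\Delta}{\gamma d}.$$
Since $D\ge8$, we have $\gamma\ge7/8$, $D/2\le d\le2D$ and $1/(8D)\le\rho_\pm\le3/14$.

*Instances.* There are $k$ bad states, one of which is called $o$. The other states are good, and $G'$ is a set of $k$ of them.

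- At a good state, every action pays $1$ and stays there.
- At a bad state, every action pays $1/2$ and moves to $o$, except for one *risky* action at $o$.
- The risky action pays $0$. In instance $\pm$, it moves to a uniform state of $G'$ with probability $t+\rho_\pm$, and otherwise stays at $o$.

*Nature's options.* Changing the total mass of $k$ coordinates by $x$ uses at least $x^pk^{1-p}$ of the budget $\beta^p$, with equality for an even split. This gives (i) and (ii) below, and (iii) is immediate.

(i) At a good state, the probability of moving to a bad state, averaged over actions, is at most $\lambda$. Nature can make it $\lambda$ for all actions at once.

(ii) The risky action reaches a good state with probability at least $\rho_\pm$, and nature can attain this.

(iii) A bad state other than $o$ moves to $o$ with probability at least $1-\beta\ge1/2$.

*Upper bounds on policy values.* Let $\bar P\in\mathcal U$ attain (i) and (ii) and leave the other rows unchanged. Let $w=H/2+d\mathbf 1_{\rm good}$. The residual $r(s,a)+\gamma\bar P(\cdot|s,a)w-w(s)$ is $\pm\Delta$ for the risky action and zero elsewhere. So if $\pi$ plays the risky action with probability $x$,
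$$v^\pi_\pm(o)\le H/2\pm x\Delta O_\pm,$$
where $O_\pm\le H$ is the discounted number of visits to $o$ under $(\pi,\bar P)$, starting from $o$.

In instance $-$, flow balance shows that the good states receive $2\gamma d\rho_-xO_-\le O_-$ discounted visits. The other bad states receive at most $O_-/\gamma\le2O_-$. Hence $O_-\ge H/4$.

*Lower bounds on optimal values.* Avoiding the risky action gives $v^*_-(o)\ge H/2$.

In instance $+$, let $\pi^\circ$ be risky at $o$ and uniform elsewhere. Put $g=\Delta/9$ and
$$w'=(1/2+g)H+(1-6g)d\,\mathbf 1_{\rm good}-2g\,\mathbf 1_{{\rm bad}\setminus\{o\}}.$$
By (i)–(iii), the difference $\mathcal T^{\pi^\circ}w'-w'$ is at least

- $1/2-3g-(1-6g)/2=0$ at good states,
- $(1-6g)(1/2+\Delta)-1/2-3g\ge0$ at $o$,
- $-g-g+2g=0$ at the other bad states.

By monotonicity, $v^*_+(o)\ge w'(o)=H/2+H\Delta/9$.

*Testing.* The two losses of $\pi$ are at least $H\Delta x/4$ and $H\Delta(1/9-x)$. One of them is at least $H\Delta/45$. The $\chi^2$ divergence between the risky rows is
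$$\frac{(\rho_+-\rho_-)^2}{(t+\rho_-)(1-t-\rho_-)}\lesssim\frac{\Delta^2/D^2}{m+1/D}=\frac{\Delta^2}{D+mD^2}.$$
Take $\Delta=c\min\{1,\sqrt{(D+mD^2)/N}\}$ and apply Lemma 4. ∎

## E Interior nominal kernels

We have $\operatorname{sp}(v)/2\le\kappa(v)\le S^{1/q}\operatorname{sp}(v)/2$, and hence $\beta\kappa(v)\le\operatorname{sp}(v)/B$.

Call a pair $(\pi,K)$ **admissible** if
$$K(s'|s)=P_0^\pi(s'|s)-\beta t_su(s')\quad\text{for some }t\in[0,1]^S,\ u\in\mathbb B.$$
Since $P_0$ is interior, $K$ is stochastic. Its rows are within $L_1$ distance $1/B$ of those of $P_0^\pi$.

For any $v,v'$ we have $|\kappa(v)-\kappa(v')|\le\kappa(v-v')$, so some $u\in\mathbb B$ satisfies $\kappa(v)-\kappa(v')=\langle u,v-v'\rangle$. By (1),
$$\mathcal T^\pi v-\mathcal T^\pi v'=\gamma K(v-v')\tag{7}$$
for an admissible $(\pi,K)$ whose vector $u$ does not depend on $\pi$.

Moving mass between two coordinates shows that every entry of $P_0$ is at least $2^{-1/p}\beta$. Since $S^{1/q}\le2^{-1/p}S$, every admissible $K$ satisfies
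$$\operatorname{sp}(\gamma Kf)\le\gamma\big(1-2^{-1/p}S\beta+\beta S^{1/q}/2\big)\operatorname{sp}(f)\le\Big(1-\frac1{8B}\Big)\operatorname{sp}(f).$$
Take $n=\lceil8B\rceil$. Iterating $n$ times, and using Lemma 2(a), we obtain
$$e=f+\gamma Ke\quad\Longrightarrow\quad\operatorname{sp}(e)\lesssim B\langle|f|\rangle_K,\quad\|e\|_\infty\lesssim H\langle|f|\rangle_K.\tag{8}$$

### E.1 Proof of Theorem 3

Let $z(s,a)=\gamma(\hat P_{sa}-P_{sa})\hat v$ and $d=\operatorname{sp}(\hat v)$. Write $z_\pi$ and $|z|_\pi$ for averages over $a\sim\pi_s$. By the definition of the learner,
$$\hat v\ge\mathcal T^\pi\hat v+z_\pi\quad\text{for all }\pi,\text{ with equality for }\hat\pi.\tag{9}$$
By Lemma 3 and Bernstein's inequality, with probability at least $1-\delta$, for all pairs,
$$|z(s,a)|\lesssim\theta\sqrt{\operatorname{Var}_{sa}\hat v}+\theta^2d+1/N.$$
We work on this event. Let $Z$ be the supremum of $\langle|z|_\pi\rangle_K$ over admissible pairs. Taking $\pi$ deterministic shows that $|z(s,a)|\le nZ$.

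*Step 1: the size of $Z$.* By (7) and (9), $\hat v=\mathcal T^{\hat\pi}0+z_{\hat\pi}+\gamma K\hat v$, where $|\mathcal T^{\hat\pi}0|\le1$. So (8) gives $d\lesssim B(1+Z)$ and $\|\hat v\|_\infty\lesssim H(1+Z)$.

Then (1) and (9) give $P_0^\pi\hat v-\hat v\le|z|_\pi+C(1+Z)$ for every $\pi$. By Lemma 2(b), $\langle V^\pi\hat v\rangle_K\lesssim d(1+Z)$ for every admissible pair. Hence
$$Z\lesssim\theta\sqrt{d(1+Z)}+\theta^2d+1/N\lesssim(\theta\sqrt B+\theta^2B)(1+Z)+1/N.$$
For $N\ge CBL$ with $C$ large, this forces $Z\le1$. Therefore
$$d\lesssim B,\qquad Z\lesssim\theta\sqrt d+1/N.\tag{10}$$

*Step 2: a first-order bound.* Let $e=\hat v-v^*$. By (9),
$$z_{\pi^*}+\mathcal T^{\pi^*}\hat v-\mathcal T^{\pi^*}v^*\le e\le z_{\hat\pi}+\mathcal T^{\hat\pi}\hat v-\mathcal T^{\hat\pi}v^*.\tag{11}$$
Both differences have the form (7) with the same $u$. A statewise convex combination thus gives an admissible pair with $e=z_\pi+\gamma Ke$. By (8), $\operatorname{sp}(e)\lesssim BZ$ and $\|e\|_\infty\lesssim HZ$. In particular, $\beta\kappa(e)\lesssim Z$.

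Likewise, $\hat v-v^{\hat\pi}=z_{\hat\pi}+\gamma K'(\hat v-v^{\hat\pi})$ with $(\hat\pi,K')$ admissible. So
$$\|v^*-v^{\hat\pi}\|_\infty\lesssim HZ.\tag{12}$$
If $Z=0$ or $\theta\sqrt d\le1/N$, the loss is $O(H/N)$. This proves the theorem, because $1/N\le\xi^2$ and $\xi,\xi_0\le1$. Assume from now on that neither holds. Then $0<Z\lesssim\theta\sqrt d$ and $\hat\sigma\ge\alpha+\beta d/4>0$.

*Step 3: a higher-order bound.* Let $\ell=v^*-\mathcal T^{\hat\pi}v^*\ge0$. By (7), $v^*-v^{\hat\pi}=\ell+\gamma K(v^*-v^{\hat\pi})$ for an admissible $(\hat\pi,K)$. The loss is therefore $O(H\langle\ell\rangle_K)$.

At each state, apply Lemma 1 with the empirical quantities as $(Q,\sigma)$ and the true optimal ones as $(Q',\sigma')$. Since $Q_a-Q'_a=z(s,a)+\gamma P_{sa}e$, we may take
$$y(s,a)=|z(s,a)|+|P_{sa}e-(P_0^{\hat\pi}e)(s)|+\beta\kappa(e),\qquad Y=C_1BZ.$$
The right side of (11) gives $e-P_0^{\hat\pi}e\le|z|_{\hat\pi}+CZ$. Lemma 2(b) with $w=-e$ then gives $\langle V^{\hat\pi}e\rangle_K\lesssim BZ^2$. Together with (2) and $|z|\le nZ$, this shows that $\langle(y^2)_{\hat\pi}\rangle_K\lesssim BZ^2$.

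Put $\varrho=pB^qA^{q-1}Z/\hat\sigma$. For $p\le2$, Lemma 1 directly gives $\ell\lesssim Z\varrho^{p-1}$. For $p>2$, we average its conclusion and use Jensen's inequality:
$$\langle\ell\rangle_K\lesssim\varrho Z\big(1+\langle\ell\rangle_K/Z\big)^{2-q}+Z(2C_1\varrho)^{p-1}.$$
The first term is at most $\varrho(Z+\langle\ell\rangle_K)$. So $\langle\ell\rangle_K\lesssim\varrho Z$ whenever $\varrho$ is below a small absolute constant. For larger $\varrho$ we use (12). In all cases,
$$\|v^*-v^{\hat\pi}\|_\infty\lesssim HZ\min\{1,\varrho^\nu\}.$$

*Step 4: substitution.* By (10), $Z\lesssim\theta\sqrt B=\xi\sqrt L$. Moreover,
$$Z\varrho^\nu\lesssim\theta^{1+\nu}(pB^qA^{q-1})^\nu\,\frac{d^{(1+\nu)/2}}{(\alpha+\beta d)^\nu}.$$
The last fraction is nondecreasing in $d$, because $\nu\le1$. Using $d\lesssim B$ gives $Z\varrho^\nu\lesssim L\xi(\xi/\xi_0)^\nu$. ∎

### E.2 Proof of Theorem 4

*Instances.* Let $\gamma'=\gamma(1-S\beta)\ge7/8$ and $B'=1/(1-\gamma')\in[B,8B/7]$. We take $P_0=(1-S\beta)P'+\beta$ entrywise, which is interior. The kernel $P'$ depends on a parameter $\lambda\in[1/2,2]$ and is given below, with $r_0=5\gamma'/8$.

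| State | Action 1 | Other actions (reward 0) |
|---|---|---|
| $s_0$ | reward $r_0$, stay | go to $s_1$ |
| $s_1$ | reward $1$, go to $s_2$ with probability $\lambda/(\gamma'B')$, else stay | go to $s_2$ |
| $s_2$ | reward $1/4$, stay | stay |
| $S-3$ fillers | reward $1/4$, go to $s_0$ | go to $s_0$ |

*Optimal values.* Let $\sigma=\alpha+\gamma\beta\kappa(v^*)$. By (1), $v^*$ differs by a constant from the solution $h$ of
$$h(s)=W\big(r(s,\cdot)+\gamma'P'_{s\cdot}h,\ \sigma\big)+\sigma.$$
We have $0\le h\le(1+\sigma)B'$, and all fillers have the same value. Hence $\kappa(h)\le3(1+\sigma)B'$. Since $\beta B'\le1/35$ and $\alpha\le1/8$, it follows that
$$\sigma\le1/4,\qquad\sigma\le\bar\sigma:=\alpha+5\beta B.$$
Outside $s_0$, action 1 leads the others by at least $1/4\ge\sigma$, so water filling selects it alone. Thus
$$h(s_2)=\frac{B'}4,\qquad h(s_1)=\frac{B'}4+\frac{3B'}{4(1+\lambda)},\qquad h(\text{filler})=\frac14+\gamma'h(s_0).$$
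Put $M=\gamma'h(s_1)-r_0B'$. As $\lambda$ varies, $M$ ranges over $[-\gamma'B'/8,\ \gamma'B'/8]$.

*The decision at $s_0$.* Suppose $\pi$ gives total probability $x$ to the actions other than 1 at $s_0$. With $a=(A-1)^{1-q}$, we have $\|\pi_{s_0}\|_q^q\ge(1-x)^q+ax^q$, with equality for an even split. Define $\omega=1-\gamma'(1-x)$ and $y=x/\omega\in[0,1]$, so that $(1-x)/\omega=B'(1-y)$. Let
$$\Psi(y)=\big((B'(1-y))^q+ay^q\big)^{1/q}-B'(1-y),\qquad F(y)=(M+\sigma)y-\sigma\Psi(y).$$
The function $\Psi$ is convex, and $0\le\Psi(y)\le y$. Substituting in (1) shows that $\ell=v^*-\mathcal T^\pi v^*$ satisfies
$$\ell(s_0)\ge\omega\big(h(s_0)-r_0B'-F(y)\big),$$
with equality for an even split. Since $\min_\pi\ell(s_0)=0$, we get $h(s_0)=r_0B'+\max F$.

*From one state to the total loss.* Let $e=v^*-v^\pi\ge0$, $\mu=\|e\|_\infty/H$ and $f=e-\min e$. By (7),
$$f\ge\ell+\gamma Kf-\mu$$
for an admissible $K$. The matrix $K-(1-S\beta)P'^{\pi}$ has entries in $[0,2\beta]$ and row sums $S\beta$. Each of its rows therefore gives the fillers mass at least $(S-6)\beta$.

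At the fillers, $f\ge\gamma'f(s_0)-\mu$. At a state where $f=0$, we then obtain
$$\mu\ge\gamma(S-6)\beta\big(\gamma'f(s_0)-\mu\big).$$
Also $(1-\gamma)f(s_0)\le\mu$. Together these give $f(s_0)\lesssim B\mu$. At $s_0$, we get $\ell(s_0)\le\mu+\omega f(s_0)\lesssim\omega B\mu$, using $\omega\ge1/B'$. Hence
$$\|v^*-v^\pi\|_\infty\gtrsim\frac HB\big(\max F-F(y)\big).\tag{13}$$

*Two close instances.* Let $\Delta=c_1B\xi$ for a small absolute constant $c_1$. Let $k=0$ if $p\le2$, and $k=\Psi'(1/2)\in[0,2]$ if $p>2$. The quantity $M+(1-k)\sigma$ is continuous in $\lambda$ and within $1/4$ of $M$. Since $\gamma'B'/8-1/4\ge B/16\ge\Delta$, it equals $\pm\Delta$ at some $\lambda_\pm$. For these parameters,
$$F_\pm(y)=\pm\Delta y-\sigma_\pm\big(\Psi(y)-ky\big).$$

Let $d_M=|M_+-M_-|$ and $d_\sigma=|\sigma_+-\sigma_-|$. The formulas for $h$ give $\|h_+-h_-\|_\infty\le2d_M+d_\sigma$. Hence
$$d_\sigma\le\beta\kappa(h_+-h_-)\le(2d_M+d_\sigma)/8.$$
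Combined with $d_M\le2\Delta+d_\sigma$, this gives $d_M\le3\Delta$. Since $d_M\ge\gamma'B'|\lambda_+-\lambda_-|/12$, we get $|\lambda_+-\lambda_-|\lesssim c_1\xi$.

The two instances differ only in the row $(s_1,1)$. By joint convexity of the $\chi^2$ divergence, the divergence between these rows is $O((\lambda_+-\lambda_-)^2/B)=O(c_1^2/N)$. By Lemma 4 and (13), it remains to show that every $y$ is suboptimal by at least $c\Delta\min\{1,(\xi/\xi_0)^\nu\}$ for $F_+$ or for $F_-$.

*Separation for $p\le2$.* For $y\le1/2$, concavity of $z\mapsto z^{1/q}$ gives
$$\Psi(y)\le y\Big(\frac{2y}{(A-1)B}\Big)^{q-1}.$$
Let $y_1=\frac12\min\{1,(A-1)B(\Delta/(2\bar\sigma))^{p-1}\}$. Then $F_+(y_1)\ge\Delta y_1/2$. Also $F_+(y)\le\Delta y$, $F_-(y)\le-\Delta y$ and $F_-(0)=0$.

So any $y\le y_1/4$ loses at least $\Delta y_1/4$ for $F_+$, and any $y\ge y_1/4$ loses at least $\Delta y_1/4$ for $F_-$. Finally, $y_1\gtrsim\min\{1,(\xi/\xi_0)^{p-1}\}$, because $(B^qA^{q-1})^{p-1}=B^pA$.

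*Separation for $p>2$.* With $X=B'(1-y)$,
$$\Psi''(y)=(q-1)\,a\,B'^2\,y^{q-2}X^{-1-q}\big(1+a(y/X)^q\big)^{1/q-2}.$$
On $[1/4,3/4]$ this is $O((AB)^{1-q}/p)$, so $|F_\pm''|\le\Lambda:=CB\xi_0$ there. Let $\eta=\min\{1/4,\Delta/\Lambda\}$. Since $F'_\pm(1/2)=\pm\Delta$,
$$F_\pm(1/2\pm\eta)\ge F_\pm(1/2)+\Delta\eta/2.$$
By concavity, any $y\le1/2$ loses at least $\Delta\eta/2$ for $F_+$, and any $y\ge1/2$ loses at least $\Delta\eta/2$ for $F_-$. As $\eta\gtrsim\min\{1,\xi/\xi_0\}$, the proof is complete. ∎
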